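# A short proof of the convergence rate in normal Berkson regression with bounded design

Claude

*Autonomous unpublished manuscript*

**AMS subject classification:** 62G08

**Keywords:** Berkson error; Deconvolution; Orthogonal polynomials; Sample splitting; Wrapped normal distribution

**Abstract.** Under normal Berkson error of known variance, a regression function can be estimated on the whole real line from design points in a compact interval. Meister (2010) showed that a suitably tuned polynomial estimator has Gaussian-weighted mean integrated squared error $O((\log n/\log\log n)^{-\beta})$. The result applies to functions with at most exponential growth and $\beta$ derivatives obeying weighted $L_2$ bounds. The design is either fixed and regular, or random with a density bounded above and away from zero. We give a short proof for the same estimator under the same assumptions, based on one bound for its weight functions and a splitting of the design sample. We also derive the accompanying lower bound $(\log n)^{-\beta}$ directly from the near uniformity of a wrapped normal distribution.

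## 1. Introduction

In many experiments the recorded value of a covariate is only nominal, and the response depends on a random perturbation of it. The model of Berkson [1] describes this situation. The data are $(X_j,Y_j)$, $j=1,\dots,n$, where

$$Y_j=g(X_j+\delta_j)+\varepsilon_j \tag{1}$$

and all the $X_j,\delta_j,\varepsilon_j$ are independent. In this note the $\delta_j$ are $N(0,\sigma^2)$-distributed with known $\sigma>0$, while $E\varepsilon_j=0$ and $E\varepsilon_j^2\le C_\varepsilon$. The function $g$ is to be estimated.

Delaigle et al. [2] treat the nonparametric Berkson problem by Fourier methods, and Carroll et al. [3] allow for an additional classical measurement error. Schennach [4] uses an instrumental variable in place of a known error distribution. Proksch et al. [5] construct confidence bands for ordinary smooth errors and expanding designs.

Our subject is the work of Meister [6], where the design stays in a fixed compact interval. Its main theorem gives the rate $(\log n/\log\log n)^{-\beta}$ for an estimator built from Legendre and Hermite polynomials, under the design and smoothness conditions of Section 3. The original proof is the only one known to us. It uses closed formulas for the coefficients of shifted Legendre polynomials, fourth moments of these coefficients and of the largest spacing, and a tail integration for the sample range.

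We keep the outer frame of [6]: Parseval's identity, comparison with a Taylor polynomial, and the observation that factors exponential in the degree are harmless. The work inside that frame is replaced by three short arguments.

- The error in each estimated coefficient is a single integral against a weight function. Cauchy's inequality bounds that function, and this one bound controls the noise, the discretization and the Taylor remainder.
- For a random design, the range is controlled by the first half of the sample and the spacings by the second half. The required expectation then factorizes, so we need neither the largest spacing nor fourth moments.
- The cut-off error is read off from Parseval's identity for the single function $g^{(\beta)}$.

We also reprove the lower bound of [6]. The original argument compares two oscillating functions of opposite sign by expanding the likelihood and analysing the Fourier transforms of their odd powers. We keep the idea of such a pair but take pure cosines, which makes the expansion unnecessary.

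Several of the underlying ideas are classical. The correspondence between Hermite polynomials and monomials is that of the Bargmann transform [7]; see Masry and Rice [8] for Hermite methods in deconvolution. Integrating a weight function over the cells of the design follows Gasser and Müller [9], and the link between higher order kernels and projections is developed by Berlinet [10]. Demanet and Townsend [11] study the related balance between truncation and noise in polynomial extrapolation. The lower bound uses Le Cam's two-point method; see [12].

Section 2 recalls the estimator, Section 3 states the results, and Section 4 contains the proofs. As the estimator is unchanged, we refer to [6] for simulations.

## 2. Methodology

Let $\varphi$ be the standard normal density, and write $\langle f,h\rangle=\int fh\varphi$ and $\|f\|^2=\langle f,f\rangle$. We use the following standard facts [13]. The Hermite polynomials $H_k$ form an orthogonal basis of $L_2(\varphi)$, and

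$$\|H_k\|^2=k!,\qquad (H_k\varphi)'=-H_{k+1}\varphi,\qquad e^{xy-x^2/2}=\sum_{k\ge0}H_k(y)\frac{x^k}{k!}. \tag{2}$$

Order the design as $X_{(1)}<\dots<X_{(n)}$, and let $Y_{(j)}$ be the response at $X_{(j)}$. Put

$$I=[X_{(1)},X_{(n)}],\qquad \ell=|I|,\qquad I_j=[X_{(j)},X_{(j+1)}),\quad 1\le j<n,$$

where $|\cdot|$ denotes the length of an interval. By Rodrigues' formula, the orthonormal Legendre polynomials of $L_2(I)$ are

$$L_i(z)=\frac{\sqrt{2i+1}}{\ell^{\,i+1/2}\,i!}\,\frac{d^i}{dz^i}\big[(z-X_{(1)})(z-X_{(n)})\big]^i. \tag{3}$$

Thus $\Pi f=\sum_{i<K}\big(\int_I fL_i\big)L_i$ is the orthogonal projection onto the polynomials of degree less than $K$.

The data are noisy values of $p(x)=Eg(x+\delta_1)$. Let $\bar Y$ be the step function equal to $Y_{(j)}$ on $I_j$, and let $\hat d_k$ be the coefficient of $x^k$ in $\Pi\bar Y$. For a parameter $c_K\in(0,1)$, define

$$\hat g(x)=\sum_{k=0}^{m}\sigma^k\hat d_kH_k(x/\sigma),\qquad m=\lfloor c_K(K-1)\rfloor. \tag{4}$$

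Since $H_k(-x)=(-1)^kH_k(x)$, this is exactly the estimator in [6, Eq. (8)].

Let $\lambda_{i,k}$ be the coefficient of $x^k$ in $L_i$, and introduce the weight functions

$$w_k=\sum_{i<K}\lambda_{i,k}L_i.$$

Then $\int_I fw_k$ is the coefficient of $x^k$ in $\Pi f$. Every polynomial $T(x)=\sum_{k<K}d_kx^k$ is fixed by $\Pi$, so

$$\hat d_k-d_k=\int_I(\bar Y-T)\,w_k,\qquad 0\le k<K. \tag{5}$$

## 3. Asymptotics

The assumptions are those of [6]. We write const for positive constants that may change from line to line but do not depend on $n$, $K$, $k$ or the individual function $g$.

**Condition D.** The design lies in a fixed compact interval $J$, and one of the following holds.

(a) The design is deterministic, with $\mathrm{const}/n\le|I_j|\le\mathrm{const}\cdot(\log n)/n$ for all $j$.

(b) The $X_j$ are i.i.d. with a density satisfying $0<c_X\le f_X\le C_X$ on $J$.

The design affects our bounds only through $\ell$ and $S=\sum_{j<n}|I_j|^2$.

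**Lemma 1.** *If Condition D holds and $1\le K\le n/32$, then*

$$E\,\ell^{-4K}\le\mathrm{const}^K,\qquad E\big(\ell^{-4K}S\big)\le\mathrm{const}^K\,\frac{\log n}{n}.$$

Fix $\beta\in\mathbb N$ and $C,D,C_G>0$. The class $\mathcal G$ consists of the $\beta$ times differentiable functions on $\mathbb R$ such that

$$|g(x)|\le Ce^{D|x|}\qquad(x\in\mathbb R), \tag{6}$$

$$\int|x^kg^{(j)}(x)|^2e^{-x^2/(2\sigma^2)}\,dx/\sigma\le C_G\qquad(j,k\ge0,\ j+k\le\beta). \tag{7}$$

By a change of scale, it will be enough to have the next lemma for $\sigma=1$.

**Lemma 2.** *Let $\sigma=1$, and let $g\in\mathcal G$ have the Hermite expansion $g=\sum_kd_kH_k$. Then $p(x)=\sum_kd_kx^k$ for all real $x$, and $d_k^2\le C_G/k!$ for all $k$. Moreover,*

$$\sum_{k>m}k!\,d_k^2\le C_G\,(2/m)^\beta\qquad\text{for } m\ge2\beta.$$

We can now state the main result, which is Theorem 1 of [6].

**Theorem 1.** *Suppose that Condition D is satisfied. Let $K\asymp\log n/\log\log n$, and let $c_K\in(0,1)$ be fixed, or merely bounded away from one, with*

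$$c_KK\,\frac{\log\log n}{\log n}\longrightarrow\theta\in(0,1).$$

*Then, for the estimator (4),*

$$\sup_{g\in\mathcal G}E\int|\hat g(x)-g(x)|^2e^{-x^2/(2\sigma^2)}\,dx/\sigma=O\big((\log n/\log\log n)^{-\beta}\big).$$

Our proof uses (7) only with $k=0$. The weight is bounded below on compact sets, so the rate also holds for the unweighted risk on any bounded interval, whether or not it lies in $J$.

The lower bound below is Theorem 2 of [6]. There it is proved under Condition D, for $\beta>2$, large $C_G$ and standard normal $\varepsilon_j$. These restrictions are not needed here.

**Theorem 2.** *Consider model (1) with any design and any given distributions of the $\varepsilon_j$, and fix $a<b$. For all sufficiently large $n$, every estimator $\tilde g$ satisfies*

$$\sup_{g\in\mathcal G}E\int_a^b|\tilde g(x)-g(x)|^2\,dx\ge\mathrm{const}\cdot(\log n)^{-\beta}.$$

As in [6], a factor $(\log\log n)^\beta$ remains between the two bounds.

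## 4. Proofs

We may assume $\sigma=1$. Indeed, divide the $X_j$ and $\delta_j$ by $\sigma$ and replace $g$ by $g(\sigma\,\cdot)$. Polynomial projection commutes with this dilation, so $\hat d_k$ becomes $\sigma^k\hat d_k$ and $\hat g$ becomes $\hat g(\sigma\,\cdot)$. Only the intervals and constants in the statements change.

**Proof of Lemma 1.** In case (a), we have $\ell\ge\mathrm{const}$ and $S\le|J|\max_j|I_j|\le\mathrm{const}\cdot(\log n)/n$, which gives both claims.

In case (b), the range $\ell$ is at least the distance between any two design points. Hence

$$\ell^{-4K}\le U:=\prod_{i=1}^{8K}|X_{2i}-X_{2i-1}|^{-1/2}.$$

The factors are independent, and each has mean at most $C_X\int_{-|J|}^{|J|}|t|^{-1/2}dt<\infty$. Thus $EU\le\mathrm{const}^K$.

Let $V$ be the area of the set of $(x,y)\in J^2$ such that no $X_i$ with $i>n/2$ lies strictly between $x$ and $y$. This set contains the disjoint squares $I_j\times I_j$, so $S\le V$. By Fubini's theorem,

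$$EV\le\iint_{J^2}e^{-c_X|x-y|n/2}\,dx\,dy\le\frac{4|J|}{c_Xn}.$$

Since $16K\le n/2$, the variables $U$ and $V$ are independent. Therefore $E(\ell^{-4K}S)\le EU\cdot EV\le\mathrm{const}^K/n$. ■

**Proof of Lemma 2.** For fixed $x$, the series in (2) converges in $L_2(\varphi)$ because $\sum_kx^{2k}/k!<\infty$. As $\langle g,H_k\rangle=k!\,d_k$, we obtain

$$p(x)=\int g(y)\,e^{xy-x^2/2}\varphi(y)\,dy=\sum_kd_kx^k.$$

Parseval's identity gives $k!\,d_k^2\le\|g\|^2\le C_G$.

For $j<\beta$, the function $g^{(j)}H_k\varphi$ has the derivative $(g^{(j+1)}H_k-g^{(j)}H_{k+1})\varphi$ everywhere. Both functions are integrable, by (7) and the Cauchy–Schwarz inequality. The fundamental theorem of calculus holds for everywhere differentiable functions with integrable derivative [14, Theorem 7.21], so this derivative integrates to zero. That is,

$$\langle g^{(j)},H_{k+1}\rangle=\langle g^{(j+1)},H_k\rangle.$$

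It follows that $k!\,d_k=\langle g^{(\beta)},H_{k-\beta}\rangle$ for $k\ge\beta$. For $m\ge2\beta$, Parseval's identity now yields

$$C_G\ge\|g^{(\beta)}\|^2=\sum_{k\ge\beta}\frac{k!}{(k-\beta)!}\,k!\,d_k^2\ge(m/2)^\beta\sum_{k>m}k!\,d_k^2.\qquad■$$

**Proof of Theorem 1.** Fix $R\ge1$ with $J\subset[-R,R]$. Let $n$ be so large that $K\le n/32$ and $m\ge2\beta$.

We first bound the weights. Let $z$ be complex with $|z|\le R$. On the circle of radius $R$ about $z$, the square bracket in (3) has modulus at most $9R^2$. Cauchy's inequality for derivatives gives

$$|L_i(z)|\le\sqrt{(2i+1)/\ell}\;(9R/\ell)^i.$$

By Cauchy's inequality on the unit circle, the coefficients $\lambda_{i,k}$ obey the same bound. Since $9R/\ell\ge\max\{1,1/\ell\}$, we get

$$\sup_I|w_k|\le\sum_{i<K}(2i+1)(9R/\ell)^{2i+1}\le K^2(9R/\ell)^{2K}=:W. \tag{8}$$

Next, take $g\in\mathcal G$ with coefficients $d_k$ as in Lemma 2, and put $T(x)=\sum_{k<K}d_kx^k$. Bound the power series of $p'$ and $p-T$ term by term, using $d_k^2\le C_G/k!$ and $(K+i)!\ge K!\,i!$. This shows that, on $J$,

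$$|p'|\le\mathrm{const},\qquad|p-T|\le\mathrm{const}\cdot R^K/\sqrt{K!}.$$

Given the design, the $Y_{(j)}$ are independent with means $p(X_{(j)})$. By (6), their variances are at most $C^2e^{2DR}Ee^{2D|\delta_1|}+C_\varepsilon$. In view of (8), the integral in (5) therefore has conditional variance at most $\mathrm{const}\cdot W^2S$. Its conditional mean has modulus at most

$$W\sum_{j<n}\int_{I_j}|p(X_{(j)})-T(x)|\,dx\le\mathrm{const}\cdot W\big(S+R^K/\sqrt{K!}\big).$$

Since $S^2\le|J|^2S$, Lemma 1 gives, for all $k<K$,

$$E(\hat d_k-d_k)^2\le\mathrm{const}\cdot E\Big[W^2\Big(S+\frac{R^{2K}}{K!}\Big)\Big]\le\mathrm{const}^K\Big(\frac{\log n}{n}+\frac1{K!}\Big).$$

By Parseval's identity and Lemma 2,

$$\begin{aligned}E\|\hat g-g\|^2&=\sum_{k\le m}k!\,E(\hat d_k-d_k)^2+\sum_{k>m}k!\,d_k^2\\&\le\mathrm{const}^K\Big(\frac{m!\log n}{n}+\frac{m!}{K!}\Big)+C_G\,(2/m)^\beta.\end{aligned} \tag{9}$$

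Finally, $m\sim\theta\log n/\log\log n$ and $K-m\ge(1-c_K)m$. Hence

$$\mathrm{const}^K=n^{o(1)},\qquad m!\le m^m=n^{\theta+o(1)},\qquad\frac{m!}{K!}\le m^{-(K-m)}\le n^{-(1-c_K)\theta+o(1)}.$$

The first term of the bound (9) thus decays like a negative power of $n$. The second is $O((\log n/\log\log n)^{-\beta})$. Neither depends on $g$, and the risk in the theorem equals $\sqrt{2\pi}\,E\|\hat g-g\|^2$. ■

**Proof of Theorem 2.** For $n\ge2$, put

$$\omega=2\sqrt{\log n},\qquad g_n(x)=c\,\omega^{-\beta}\cos(\omega x).$$

The derivatives of $g_n$ of orders $0,\dots,\beta$ are bounded by $c$. Hence $\pm g_n\in\mathcal G$ for a small fixed $c>0$.

For any real $x$, the angle $\Theta=\omega(x+\delta_1)\bmod2\pi$ satisfies $|Ee^{\mathrm ik\Theta}|=e^{-k^2\omega^2/2}=n^{-2k^2}$ for all integers $k$. Expanding its density $f$ in a Fourier series gives

$$|2\pi f-1|\le2\sum_{k\ge1}n^{-2k^2}\le4n^{-2}.$$

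So the law of $\Theta$ is within $2n^{-2}$ of the uniform law in total variation. The cosine of a uniform angle has a symmetric distribution. Consequently the laws of $g_n(x+\delta_1)$ and $-g_n(x+\delta_1)$ are within $4n^{-2}$ of each other.

Let $P_\pm$ be the laws of the data under $\pm g_n$. Total variation distance does not increase when independent noise is added, and it is subadditive over independent coordinates. Conditioning on the design and then averaging shows that $P_+$ and $P_-$ are at distance at most $4/n$. Thus the measure $\min(P_+,P_-)$ has mass at least $1-4/n$.

Integrate the inequality $\frac12\big(|\tilde g-g_n|^2+|\tilde g+g_n|^2\big)\ge g_n^2$ over $[a,b]$ and against this measure. The result is

$$\sup_{g\in\mathcal G}E\int_a^b|\tilde g-g|^2\ge\Big(1-\frac4n\Big)\int_a^bg_n^2\sim\frac{c^2(b-a)}{2}\,(4\log n)^{-\beta}.\qquad■$$

## References

[1] J. Berkson, Are there two regressions? J. Amer. Statist. Assoc. 45 (1950) 164–180.

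[2] A. Delaigle, P. Hall, P. Qiu, Nonparametric methods for solving the Berkson errors-in-variables problem, J. Roy. Statist. Soc. Ser. B 68 (2006) 201–220.

[3] R.J. Carroll, A. Delaigle, P. Hall, Nonparametric regression estimation from data contaminated by a mixture of Berkson and classical errors, J. Roy. Statist. Soc. Ser. B 69 (2007) 859–878.

[4] S.M. Schennach, Regressions with Berkson errors in covariates—A nonparametric approach, Ann. Statist. 41 (2013) 1642–1668.

[5] K. Proksch, N. Bissantz, H. Holzmann, Simultaneous inference for Berkson errors-in-variables regression under fixed design, arXiv:2009.00936, 2020.

[6] A. Meister, Nonparametric Berkson regression under normal measurement error and bounded design, J. Multivariate Anal. 101 (2010) 1179–1189.

[7] V. Bargmann, On a Hilbert space of analytic functions and an associated integral transform, Part I, Comm. Pure Appl. Math. 14 (1961) 187–214.

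[8] E. Masry, J.A. Rice, Gaussian deconvolution via differentiation, Canad. J. Statist. 20 (1992) 9–21.

[9] T. Gasser, H.-G. Müller, Estimating regression functions and their derivatives by the kernel method, Scand. J. Statist. 11 (1984) 171–185.

[10] A. Berlinet, Hierarchies of higher order kernels, Probab. Theory Related Fields 94 (1993) 489–504.

[11] L. Demanet, A. Townsend, Stable extrapolation of analytic functions, arXiv:1605.09601, 2016.

[12] A.B. Tsybakov, Introduction to Nonparametric Estimation, Springer, New York, 2009.

[13] G. Szegő, Orthogonal Polynomials, 4th ed., American Mathematical Society, Providence, 1975.

[14] W. Rudin, Real and Complex Analysis, 3rd ed., McGraw-Hill, New York, 1987.
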